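\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\bigO}{\mathcal{O}}

\title{Dying Experts: A Short Proof of the Optimal Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dying experts game, experts are permanently removed as play proceeds, and Learner competes with the best ordering of the experts. Shayestehmanesh, Azami and Mehta determined the minimax regret of this game, for known and for unknown order of dying, and attained it with efficient algorithms. We give a short, elementary and self-contained proof of their result. Both lower bounds come from one coin-tossing adversary, whose analysis needs only the second and fourth moments of a random walk. Both upper bounds come from following a single weight through one linear-time algorithm. For known order the resulting product telescopes, and this replaces all of the combinatorics of orderings. The proof has explicit constants, and it is tight for every known order of dying, however many experts die at once.
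\end{abstract}

\section{Introduction}\label{sec:intro}

In decision-theoretic online learning (DTOL), Learner repeatedly spreads a unit of probability over $K$ experts and pays their average loss \citep{FS97}. When experts can become unavailable, a natural benchmark is the best \emph{ordering}, which in each round follows its first available expert \citep{KNS10}. For arbitrary patterns of availability, competing with this benchmark efficiently is at least as hard as PAC learning DNF formulas \citep{KS14}.

\citet{SAM19}, hereafter SAM, showed that the problem becomes tractable if an expert that leaves never returns. Their main result concerns a game of $T$ rounds in which $m\ge1$ experts die, one at a time. If the order of dying is unknown, the minimax regret is $\Theta(\sqrt{mT\log K})$. If it is known, the minimax regret is $\Omega(\sqrt{mT})$ and $\bigO(\sqrt{T(m+\log K)})$. Both upper bounds are attained with $\bigO(K)$ operations per round.

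Their proof has several layers. The lower bounds use two different adversaries and rest on Sudakov minoration for Bernoulli processes \citep{Tal93}. The upper bound for known order begins by counting, by induction, the orderings that behave differently. A second induction, supported by two lemmas on multisets of reduced orderings, then shows that a fast algorithm reproduces Hedge on those orderings. Only the upper bound for unknown order, which restarts Hedge after each death, is immediate.

\paragraph{Contributions.}
We prove all four bounds, with the same running time, as one statement (Theorem~\ref{thm:main}): the minimax regret is $\Theta(\min\{T,\sqrt{T\log N}\})$, where $N$ is an explicit product. The proof quotes nothing beyond H\"older's inequality. Two observations make it short.

First, give each mortal expert a \emph{share} equal to the total share of the experts that outlive it, and let survivors inherit the weight of the dead in proportion to their shares. The fractions inherited along any ordering then telescope. This one identity counts the orderings (Theorem~\ref{thm:count}) and bounds the regret of the fast algorithm directly, with no simulation argument.

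Second, a lower bound needs only one good ordering, so there is no need to identify the best one or to equalize the losses of the survivors. We group the experts into teams and follow each day's winning team (Lemma~\ref{lem:teams}). For known order, all experts that survive the coming night form a single team. This gives exactly the product that appears in the upper bound, including when several experts die at once, a case for which SAM give no matching bounds.

Section~\ref{sec:ext} also recovers the simulation theorems of SAM and their adaptive $\sqrt{T}$ guarantees. Those extensions are proved in the appendix and are not needed for Theorem~\ref{thm:main}. We do not revisit SAM's discussion of Follow the Leader, AdaHedge and FlipFlop.

\section{Background and related work}\label{sec:background}

Fix $K,T\ge2$ and $0\le m<\min\{K,T\}$.\footnote{The excluded cases are trivial. The minimax regret is $0$ if $K=1$ and is $1-1/K$ if $T=1$.} The $T$ rounds are divided into $m+1$ nonempty intervals called \emph{days}. The set of experts alive on day $s$ is $E_s$, where
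\[
\{1,\dots,K\}=E_1\supsetneq E_2\supsetneq\dots\supsetneq E_{m+1}\neq\emptyset .
\]
For $s\le m$, the last round of day $s$ is \emph{night} $s$, and the experts in $D_s=E_s\setminus E_{s+1}$ die when it ends. Write $d_s=|D_s|$ and $A=|E_{m+1}|$.

In round $t$, Learner sees who is alive and chooses a distribution $p_t$ on the living experts. Nature then reveals losses $\ell_{i,t}\in[0,1]$, and Learner pays $\hat\ell_t=\sum_i p_{i,t}\ell_{i,t}$. An ordering $\pi$ of the experts follows its first living expert in every round. If $L_\pi$ denotes its total loss, the \emph{ranking regret} is
\[
R=\sum_{t=1}^T\hat\ell_t-\min_\pi L_\pi .
\]
With \emph{unknown order of dying}, Learner is given only $K$, $T$ and $m$; Section~\ref{sec:ext} dispenses with the last two. With \emph{known order of dying}, the sets $E_1,\dots,E_{m+1}$ are fixed and also given to Learner. In both cases Nature chooses when the nights occur. The minimax regret $V$ is the infimum, over Learner's strategies, of the worst-case value of $R$. As in SAM, running time counts operations on real numbers.

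\paragraph{Related work.}
The closest work is SAM, from which we take the model, its vocabulary, and the idea of killing each day's best expert. Our algorithm is a common form of their algorithms Hedge-Perm-Unknown and Hedge-Perm-Known. Our shares extend the initial weights of the latter, which they obtain by counting orderings.

The general tools below are also known. Bounding regret by following the comparator's weight through a sharing step is the method of \citet{HW98}. The view of such algorithms as Hedge with a Markov prior is developed by \citet{Vovk99} and \citet{KR08}, and \citet{MM17} apply it to growing sets of experts. Drawing successive items in proportion to fixed shares is the Plackett--Luce model \citep{Pla75}. The lower bound device of cutting time into blocks and taking the majority of fair coins in each block comes from \citet{BPS09}. \citet{GK22} likewise concatenate two-expert games to bound static and switching regret from below. Our contribution is the choice of shares and teams that lets these tools do all the work for dying experts.

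As SAM point out, one could replace Sudakov minoration by the DTOL lower bound of \citet{OP15}. That bound has the asymptotically optimal constant, but its proof requires sharp estimates of binomial tails. We need no tail estimates.

\section{Number of effective experts}\label{sec:count}

The \emph{behavior} of an ordering is the sequence of experts that it follows on days $1,\dots,m+1$. SAM call a set of orderings \emph{effective} if it contains exactly one ordering with each behavior.

Call a sequence $\beta=(i_1,\dots,i_{m+1})$ with $i_s\in E_s$ a \emph{path} if it never leaves a living expert, that is, if $i_{s+1}=i_s$ whenever $i_s\in E_{s+1}$. Every behavior is a path. Conversely, a path is the behavior of any ordering that begins with the distinct experts of the path in order of use, because each is used only when all earlier ones are dead. So we may work with paths throughout. We write $L_\beta$ for the total loss along $\beta$.

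Let $q_1,\dots,q_K>0$ be \emph{shares}, and put $q(S)=\sum_{i\in S}q_i$. Generate a random path by drawing a living expert with probability proportional to its share, once at the start and again whenever the current expert dies. Suppose that $\beta$ uses the distinct experts $j_0,\dots,j_l$, beginning on days $1=s_0<\dots<s_l$. Its probability is
\begin{equation}\label{eq:prob}
P_q(\beta)=\frac{q_{j_0}}{q(E_1)}\cdot\frac{q_{j_1}}{q(E_{s_1})}\cdots\frac{q_{j_l}}{q(E_{s_l})} .
\end{equation}
For known order we define the shares backwards from the last day:
\begin{equation}\label{eq:shares}
q_i=1\quad(i\in E_{m+1}),\qquad\quad q_j=q(E_{s+1})\quad(j\in D_s,\ \ s=m,\dots,1).
\end{equation}

\begin{theorem}\label{thm:count}
Let $f=A\prod_{s=1}^m(d_s+1)$. Under the shares \eqref{eq:shares}, every path has probability $1/f$. Hence there are exactly $f$ effective orderings, which is Theorem~1 of SAM.
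\end{theorem}

\begin{proof}
For $1\le r\le l$, expert $j_{r-1}$ dies just before day $s_r$, so $q_{j_{r-1}}=q(E_{s_r})$. Expert $j_l$ never dies, so $q_{j_l}=1$. Thus \eqref{eq:prob} telescopes to $1/q(E_1)$. Since $q(E_s)=(d_s+1)\,q(E_{s+1})$ and $q(E_{m+1})=A$, we have $q(E_1)=f$.
\end{proof}

\section{Regret bounds for known and unknown order of dying}\label{sec:bounds}

We now state the main result. This section proves its lower bounds, and Section~\ref{sec:alg} proves its upper bounds.

\begin{theorem}\label{thm:main}
Let
\[
N=\begin{cases}
K(K-1)\cdots(K-m)&\text{if the order of dying is unknown,}\\[2pt]
A\prod_{s=1}^m(d_s+1)&\text{if the order of dying is known.}
\end{cases}
\]
Then
\[
\tfrac17\min\bigl\{T,\sqrt{T\log_2N}\bigr\}\;\le\;V\;\le\;\min\bigl\{T,\sqrt{2T\ln N}\bigr\},
\]
and the upper bound is achieved with $\bigO(K)$ operations per round. For unknown order, the lower bound holds even if only one expert dies each night.
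\end{theorem}

To read off the rates of SAM (their Theorems 3--6), note that $j(K+1-j)\ge K$ for $1\le j\le K$.
\begin{enumerate}
\item \emph{Unknown order.} The geometric mean of $1,\dots,K$ is at least $\sqrt K$, and so is that of the $m+1$ largest of these numbers. Hence $K^{(m+1)/2}\le N\le K^{m+1}$, and the rate is $\sqrt{(m+1)T\log K}$.
\item \emph{Known order.} Always $N\ge2^m$, which gives $\Omega(\sqrt{mT})$. With one death per night, $N=2^m(K-m)$ lies between $\max\{2^m,K\}$ and $2^mK$, and the rate is $\sqrt{T(m+\log K)}$.
\end{enumerate}
These rates are capped at $T$, as they must be, since $R\le T$ for every strategy.

\subsection{A non-asymptotic lower bound for teams}

A \emph{team} is a nonempty set of experts that receive identical losses throughout a day.

\begin{lemma}\label{lem:teams}
Let $g_1,\dots,g_m\ge2$ and $g_{m+1}\ge1$ be integers with product $N\ge2$. Suppose that at the start of each day $s$ the living experts are partitioned into $g_s$ teams, in a way that may depend on earlier days. Nature can fix the lengths of the days, draw random losses, and name a winning team at the end of each day, so that every Learner satisfies
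\[
\E\Bigl[\,\sum_{t=1}^T\hat\ell_t-\sum_{s=1}^{m+1}X_s\Bigr]\ge\tfrac17\min\bigl\{T,\sqrt{T\log_2N}\bigr\},
\]
where $X_s$ is the loss during day $s$ of a member of that day's winning team.
\end{lemma}

\begin{proof}
Day $s$ will have $b_s$ blocks of $n$ rounds each, where $0\le b_s\le\log_2g_s$. Label its teams with strings in $\{0,1\}^{b_s}$, using every string at least once. In each round of the day's $k$th block, toss a fresh fair coin with values in $\{0,1\}$. A team loses $0$ if its $k$th bit equals the coin, and $1$ otherwise. Whatever Learner does, its expected loss is $n/2$ per block.

The winner is a team whose $k$th bit is a majority value of the coins in block $k$, for every $k$. In each block it loses $(n-|S|)/2$, where $S$ is a sum of $n$ independent uniform signs. We have $\E S^2=n$ and $\E S^4=3n^2-2n$, so H\"older's inequality gives
\[
n=\E\bigl[|S|^{2/3}|S|^{4/3}\bigr]\le(\E|S|)^{2/3}(3n^2)^{1/3},
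\qquad\text{that is,}\qquad \E|S|\ge\sqrt{n/3}.
\]
With $B=\sum_sb_s$ blocks in all, the expected gap is therefore at least $B\sqrt{n/12}$.

It remains to fit the blocks into $T$ rounds. Choose the integers $b_s$ to maximize $B$ subject to $b_1,\dots,b_m\ge1$ and $B\le T-1$, which is feasible because $m<T$. Either $B=T-1$, or $b_s=\lfloor\log_2g_s\rfloor\ge\frac12\log_2g_s$ for all $s$. In both cases $B\ge\frac12\min\{T,\log_2N\}$. Take $n=\lfloor(T-1)/B\rfloor\ge1$, so that $2nB\ge(n+1)B\ge T$. Append the $T-nB\ge1$ unused rounds to the last day, with zero losses. Every day is now nonempty, and
\[
B\sqrt{n/12}\ \ge\ \sqrt{TB/24}\ \ge\ \sqrt{T\min\{T,\log_2N\}/48}.\qedhere
\]
\end{proof}

With $m=0$ and $K$ singleton teams, this is the non-asymptotic lower bound for DTOL (Theorem~2 of SAM). For the lower bounds of Theorem~\ref{thm:main}, it suffices to choose the teams so that some path always passes through all the winners. Then $\min_\pi L_\pi\le\sum_sX_s$, so the lemma bounds $\E R$, and hence the worst-case regret, from below.

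\subsection{Unknown order of dying}

\begin{proof}[Proof of the lower bound for unknown order]
Make every living expert its own team, and let each night kill that day's winner. Then $g_s=K-s+1$, and $\prod_sg_s=N$. The sequence of winners never leaves a living expert, so it is a path.
\end{proof}

\subsection{Known order of dying}

\begin{proof}[Proof of the lower bound for known order]
On day $s\le m$, make each expert of $D_s$ its own team, and let $E_{s+1}$ be one more team. On the last day use $A$ singleton teams. Then $\prod_sg_s=A\prod_{s\le m}(d_s+1)=N$.

Build a path backwards. Let $i_{m+1}$ be the last day's winner. For $s=m,\dots,1$, put $i_s=i_{s+1}$ if the team $E_{s+1}$ won day $s$, and otherwise let $i_s\in D_s$ be the winner. Each $i_s$ belongs to the winning team of day $s$, and the sequence leaves an expert only when it dies.
\end{proof}

\section{An efficient algorithm for dying experts}\label{sec:alg}

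Algorithm~\ref{alg:main} is Hedge with one extra step: the survivors inherit the weight of the dead in proportion to their shares. It takes $\bigO(K)$ operations per round, since the two sums in that step are computed once per night.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{shares $q_1,\dots,q_K>0$ and learning rate $\eta>0$}
$w_i:=q_i/q(E_1)$ for every expert $i$\;
\For{$t=1,\dots,T$}{
  play $p_{i,t}\propto w_i$ on the living experts\;
  $w_i:=w_i\,e^{-\eta\ell_{i,t}}$ for every living expert $i$\;
  \If{round $t$ turns out to be night $s$}{
    $w_i:=w_i+\dfrac{q_i}{q(E_{s+1})}\displaystyle\sum_{j\in D_s}w_j$ \ for every $i\in E_{s+1}$\;
  }
}
\caption{Hedge with inheritance}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:hedge}
For any losses and deaths, and every path $\beta$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\hat\ell_t-L_\beta\le\frac1\eta\ln\frac1{P_q(\beta)}+\frac{\eta T}2 .
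\]
\end{lemma}

\begin{proof}
The total weight $W$ of the living experts starts at $1$, and inheritance preserves it. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the losses of round $t$ multiply $W$ by
\[
\sum_ip_{i,t}e^{-\eta\ell_{i,t}}\le1-\eta\hat\ell_t+\eta^2/2\le e^{-\eta\hat\ell_t+\eta^2/2}.
\]
Now follow the weight of the expert that $\beta$ currently uses, in the notation of \eqref{eq:prob}. It starts at $q_{j_0}/q(E_1)$, and each loss $\ell$ along $\beta$ multiplies it by $e^{-\eta\ell}$. Inheritance does not decrease it while the expert survives. When $j_{r-1}$ dies, its successor $j_r$ receives the fraction $q_{j_r}/q(E_{s_r})$ of it. So at the end of the game
\[
P_q(\beta)\,e^{-\eta L_\beta}\le W\le\exp\Bigl(-\eta\sum_{t=1}^T\hat\ell_t+\eta^2T/2\Bigr).
\]
Taking logarithms gives the claim.
\end{proof}

Set $\eta=\sqrt{(2\ln N)/T}$. By Lemma~\ref{lem:hedge}, we get $R\le\sqrt{2T\ln N}$ as soon as every path has probability at least $1/N$.

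\subsection{Unknown order of dying}

Take all shares equal to $1$. On day $s_r$ the experts $j_0,\dots,j_{r-1}$ are dead, so $q(E_{s_r})\le K-r$. Since $l\le m$, equation \eqref{eq:prob} gives
\begin{equation}\label{eq:unit}
P_q(\beta)\ge\frac1{K(K-1)\cdots(K-l)}\ge\frac1N .
\end{equation}

\subsection{Known order of dying}

Take the shares \eqref{eq:shares}, which Learner can compute in advance with $\bigO(K)$ operations. By Theorem~\ref{thm:count}, every path has probability $1/N$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Extensions}\label{sec:ext}

\paragraph{Knowing the order but not the grouping.}
Suppose Learner knows only that at most $M<K$ experts die, in the order $1,2,\dots,M$, possibly several at a time. Use the shares \eqref{eq:shares} for $M$ separate deaths. Every share is at least $1$, and a dying expert's share is at least the total share of the survivors. The cancellation in \eqref{eq:prob} now gives $1/P_q(\beta)\le q(E_1)=2^M(K-M)$, so the regret is $\bigO(\sqrt{T(M+\log K)})$.

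\paragraph{Simulating Hedge on orderings.}
Our regret bounds did not use the simulation results of SAM (their Theorems 7 and 8), but the random path explains both.

\begin{theorem}\label{thm:sim}
With unit shares, Algorithm~\ref{alg:main} plays the same distributions as Hedge on all $K!$ orderings. With the shares \eqref{eq:shares}, it plays the same distributions as Hedge on the effective orderings.
\end{theorem}

\paragraph{Adaptivity.}
For unknown order, Theorems 4 and 9 of SAM do not require Learner to know $m$. We obtain the same guarantees from Lemma~\ref{lem:hedge} by the standard devices of doubling and aggregation \citep{CL06}.

\begin{theorem}\label{thm:adapt}
Suppose Learner knows only $K$.
\begin{enumerate}
\item[(a)] With $\bigO(K)$ operations per round, it can guarantee $R\le5\sqrt{(m+1)T\ln K}$.
\item[(b)] With $\bigO(K^2)$ operations per round, it can guarantee $R=\bigO(\sqrt{(l+1)T\log K})$ whenever a best ordering changes experts at most $l$ times.
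\end{enumerate}
\end{theorem}

\section{Conclusion}

In both versions of the dying experts game, one product $N$ determines the minimax regret. For Nature, its factors are the numbers of teams that can compete on each day while a single ordering still follows all the winners. For Learner, $1/N$ is a probability that can be given to every path by a rule of inheritance. Knowing the order of dying helps because the experts that survive a night can then count as one team.

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
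\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gokcesu and Kozat(2022)]{GK22}
H.~Gokcesu and S.~S. Kozat.
Optimal tracking in prediction with expert advice.
arXiv:2208.03708, 2022.

\bibitem[Herbster and Warmuth(1998)]{HW98}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem[Kanade and Steinke(2014)]{KS14}
V.~Kanade and T.~Steinke.
Learning hurdles for sleeping experts.
\emph{ACM Transactions on Computation Theory}, 6(3), 2014.

\bibitem[Kleinberg et~al.(2010)]{KNS10}
R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma.
Regret bounds for sleeping experts and bandits.
\emph{Machine Learning}, 80:245--272, 2010.

\bibitem[Koolen and de~Rooij(2008)]{KR08}
W.~M. Koolen and S.~de~Rooij.
Combining expert advice efficiently.
arXiv:0802.2015, 2008.

\bibitem[Mourtada and Maillard(2017)]{MM17}
J.~Mourtada and O.-A. Maillard.
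Efficient tracking of a growing number of experts.
In \emph{Algorithmic Learning Theory}, 2017. arXiv:1708.09811.

\bibitem[Orabona and P\'al(2015)]{OP15}
F.~Orabona and D.~P\'al.
Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice.
arXiv:1511.02176, 2015.

\bibitem[Plackett(1975)]{Pla75}
R.~L. Plackett.
The analysis of permutations.
\emph{Applied Statistics}, 24(2):193--202, 1975.

\bibitem[Shayestehmanesh et~al.(2019)]{SAM19}
H.~Shayestehmanesh, S.~Azami, and N.~A. Mehta.
Dying experts: Efficient algorithms with optimal regret bounds.
In \emph{Advances in Neural Information Processing Systems 32}, 2019. arXiv:1910.13521, whose numbering we follow.

\bibitem[Talagrand(1993)]{Tal93}
M.~Talagrand.
Regularity of infinitely divisible processes.
\emph{The Annals of Probability}, 21(1):362--432, 1993.

\bibitem[Vovk(1999)]{Vovk99}
V.~Vovk.
Derandomizing stochastic prediction strategies.
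\emph{Machine Learning}, 35(3):247--282, 1999.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:ext}}

\subsection{Proof of Theorem~\ref{thm:sim}}

\begin{proof}
Fix the losses and deaths. Let $I_t$ be the expert that the random path of Section~\ref{sec:count} follows in round $t$; this is a Markov chain. Let $w_{i,t}$ be the weight of a living expert $i$ at the start of round $t$. The algorithm sets $w_{i,1}=\Pr(I_1=i)$ and
\[
w_{i,t+1}=\sum_{j\text{ alive in round }t}w_{j,t}\,e^{-\eta\ell_{j,t}}\Pr(I_{t+1}=i\mid I_t=j).
\]
Unrolling this recursion gives
\[
w_{i,t}=\E\Bigl[\mathbf 1\{I_t=i\}\exp\Bigl(-\eta\sum_{u<t}\ell_{I_u,u}\Bigr)\Bigr].
\]
This is the total weight that Hedge on paths, with prior $P_q$, puts on the paths that follow $i$ in round $t$. For the shares \eqref{eq:shares}, the prior is uniform by Theorem~\ref{thm:count}, which proves the second claim.

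For the first claim, reveal a uniformly random ordering one entry at a time, going only as far as its first living expert. When that expert dies, every revealed entry is dead, and the unrevealed entries are still in uniformly random order. The next expert followed is therefore uniform among the survivors, whatever the past. Hence the behavior of a uniformly random ordering has law $P_q$ with unit shares.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
We use unit shares throughout. A path restricted to an interval of rounds is a path of the game on that interval, with no more changes of expert. So Lemma~\ref{lem:hedge} applies after any restart on the living experts.

(a) Restart whenever the round number $t$ or the day number $s$ reaches a new power of two. A phase with $2^a\le t<2^{a+1}$ and $2^c\le s<2^{c+1}$ has at most $2^a$ rounds and meets at most $2^c$ days. By \eqref{eq:unit}, each of its paths has probability at least $K^{-2^c}$. With $\eta=\sqrt{2^{c+1-a}\ln K}$, Lemma~\ref{lem:hedge} bounds the regret in the phase by $\sqrt{2^{a+c+1}\ln K}$. The integer $a+c$ strictly increases from phase to phase, and $2^{a+c}\le(m+1)T$. Summing a geometric series,
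\[
R\le\frac{\sqrt{2(m+1)T\ln K}}{1-2^{-1/2}}\le5\sqrt{(m+1)T\ln K}.
\]

(b) Suppose first that a bound $T$ on the number of rounds is given. For $r=0,\dots,K-1$, run a copy of Algorithm~\ref{alg:main} with $\eta=\sqrt{2(r+1)(\ln K)/T}$. We may assume $l<K$. A path with at most $l$ changes has probability at least $K^{-(l+1)}$ by \eqref{eq:unit}, so copy $l$ has regret at most $\sqrt{2(l+1)T\ln K}$ against it. Treat the copies as $K$ experts that never die, and mix their distributions with one more instance of Algorithm~\ref{alg:main}. By the case $m=0$ of Theorem~\ref{thm:main}, this adds at most $\sqrt{2T\ln K}$ to the regret. If $T$ is not given, restart in each round $2^a$ with horizon $2^a$. The geometric series in (a) shows that this costs only a constant factor.
\end{proof}

\end{document}
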